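# Sharp Finite-Sample mFDR Bounds and Second-Order Optimality for Multiple Testing with ρ-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ρ-BH procedure of Qin, Gang and Xia (2023) ranks hypotheses by working likelihood ratios that incorporate side information. Its existing theory for the marginal false discovery rate (mFDR) is asymptotic, needs several regularity conditions, and treats power only to first order. In this article, we sharpen both the validity and the optimality theory. We show that ρ-BH at level $\alpha$ satisfies $\mathrm{mFDR}\le\alpha+\sqrt{2\alpha/ER}$, where $R$ is the number of rejections. Only the null statistics need be independent, and the bound cannot be improved. We then construct a step-down procedure with $\mathrm{mFDR}\le\alpha+\eta/ER$ for any prescribed $\eta>0$, in finite samples and under all alternatives. In regular models with known non-null proportions, every procedure with this guarantee must lose an explicit constant number of true discoveries to the local false discovery rate oracle. Ours loses exactly that number, so it is optimal up to an additive $o(1)$. A data-driven version keeps the guarantee with any learner and unknown non-null proportions.

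## 1 Introduction

Studies in genomics and brain imaging test thousands of hypotheses at once, and each hypothesis often comes with a covariate, such as a spatial location. Two error rates are common in these problems. The false discovery rate (FDR; Benjamini and Hochberg, 1995) is the expected ratio of false discoveries to discoveries. The marginal FDR (mFDR) is the ratio of their expectations, and most optimality theory is stated in terms of it.

When the model is known, the best mFDR rule thresholds the local false discovery rate. Plug-in rules match it to first order if the model is estimated consistently (Sun and Cai, 2007; Cai et al., 2019; Cao et al., 2022). The ρ-BH procedure of Qin et al. (2023) uses the same ranking with a Benjamini–Hochberg (BH) threshold, so the alternative may be misspecified. Their Theorems 5 and 7 give $\lim\mathrm{mFDR}\le\alpha$ under conditions on the threshold and on the mFDR curve. Their Theorem 6 asserts optimality up to a factor $1+o(1)$ when the working model is correct.

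Finite-sample results with side information mostly concern the FDR (e.g., Roquain and van de Wiel, 2009; Lei and Fithian, 2018; Ignatiadis and Huber, 2021; Zhao and Sun, 2025). The ρ-BH procedure applies BH to p-values that are valid only on average, and for such p-values Barber and Samworth (2025) bound the FDR by $1.93\alpha$ under independence. An FDR bound does not imply an mFDR bound, however. For ordinary BH, Finner and Roters (2002) study the expected number of false rejections, while Katsevich and Ramdas (2020) and Meah et al. (2024) give high-probability bounds on the false discovery proportion. The closest mFDR guarantee is that of alpha-investing (Foster and Stine, 2008), which comes without an optimality theory. Additive regret has been studied for online testing with known posterior probabilities (Ao et al., 2024).

This article makes four contributions. First, we find the worst-case mFDR of ρ-BH. The bound implies the mFDR theorems of Qin et al. (2023) without their conditions on the mFDR curve, and it covers local dependence. Second, we give a step-down procedure that reduces the excess number of false discoveries from order $\sqrt{ER}$ to an arbitrarily small constant. Third, in our main result, we determine the largest power compatible with this guarantee up to an additive $o(1)$ and show that the new procedure attains it. To our knowledge, earlier optimality results for mFDR procedures that tolerate a misspecified alternative are all of first order. Finally, we give a data-driven version whose validity needs no assumption on the estimators.

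Section 2 presents the procedures and their theory, and Section 3 discusses their scope. All proofs are in the Appendix.

## 2 Methodology

We first set up the problem and bound the mFDR of ρ-BH. Sections 2.3 and 2.4 introduce the step-down procedure and establish its optimality, and Section 2.5 treats the data-driven case. The level $\alpha\in(0,1)$ is fixed unless stated otherwise. Unspecified $c,C$ are positive constants that do not depend on $m$.

### 2.1 Problem formulation

We test $H_{0,i}:\theta_i=0$, $i=1,\dots,m$, using statistics $X_i$ and covariates $s_i$. Given the covariates, and independently over $i$,
$$\theta_i\sim\mathrm{Ber}(\pi_i),\qquad X_i\mid\theta_i\sim(1-\theta_i)f_{0,i}+\theta_if_{1,i}.\tag{1}$$
The proportions $\pi_i\in[0,1]$ and the densities may depend on $s_i$ and on $m$. The null densities are known.

For a possibly randomized rule $\delta\in\{0,1\}^m$, let $R=\sum_i\delta_i$, $V=\sum_i(1-\theta_i)\delta_i$ and $\mathrm{ETP}=E(R-V)$. Define the *excess* $\mathrm{Ex}=EV-\alpha ER$, so that
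$$\mathrm{mFDR}=EV/ER=\alpha+\mathrm{Ex}/ER.$$

Given working densities $g_i$ and weights $w_i\ge0$, the weighted ρ-values are $q_i=f_{0,i}(X_i)/\{w_ig_i(X_i)\}\in[0,\infty]$. Let $F_i$ be the null distribution function of $q_i$, and let $A(t)=\sum_i(1-\pi_i)F_i(t)$. The ρ-BH procedure (Qin et al., 2023, Algorithm 3) rejects when $q_i\le q_{(k)}$, where
$$k=\max\{j:A(q_{(j)})\le\alpha j\}.$$
It rejects nothing if there is no such $j$.

### 2.2 A sharp bound for the ρ-BH procedure

**Theorem 1.** *Keep the marginal laws in (1), and replace independence by the following condition.*

*(C1) The indices can be split into $\chi$ classes, within each of which the processes $t\mapsto\mathbb I(\theta_i=0,q_i\le t)$ are independent.*

*(a) For all $m$, $g_i$ and $w_i$, the ρ-BH procedure satisfies*
$$\mathrm{mFDR}\le\alpha+\sqrt{2\chi\alpha/ER}.$$

*(b) For every $\chi$ and $y>0$, there is a sequence of such problems with $\alpha\to0$, $\alpha ER\to y$ and $EV\to y+\sqrt{2\chi y}$.*

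*(c) For every fixed $\alpha$, there is a sequence of fully independent models (1) with $ER\to\infty$ and $\mathrm{mFDR}\ge\alpha+c/\sqrt{ER}$.*

Model (1) has $\chi=1$, and a dependency graph of maximal degree $D$ gives $\chi\le D+1$. As in Su (2018), the non-null statistics may depend on the null ones arbitrarily.

The data-driven ρ-BH procedure (Qin et al., 2023, Algorithm 4) splits the data in two. It runs ρ-BH on each half, with $\hat g_i$, $\hat w_i$ and $\hat\pi_i\le1$ computed from the other half.

**Theorem 2.** *Under (1), for any estimators and any $\epsilon\ge0$, the data-driven ρ-BH procedure satisfies $EV\le y+2\sqrt y$, where*
$$y=(1+\epsilon)\alpha ER+\sum_iE\{1-\pi_i-(1+\epsilon)(1-\hat\pi_i)\}_+.$$

**Remark 1.** Assumption (A5) of Qin et al. (2023) implies $ER\to\infty$. Hence Theorem 1 gives their Theorem 5 without (A6) and (A7). Their (A9) implies $ER\ge cm$, and their consistency condition on $\hat\pi$ makes the last sum $o(m)$ at $\epsilon=0$. Hence Theorem 2 gives their Theorem 7 without (A10) and (A11).

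### 2.3 The step-down ρ-BH procedure

By Theorem 1(c), the excess of ρ-BH can grow without bound. We now require $\mathrm{Ex}\le\eta$, which is the criterion of Foster and Stine (2008). Some $\eta>0$ is necessary: if $f_{1,i}=f_{0,i}$ and $\pi_i<1-\alpha$ for all $i$, every rule with $ER>0$ has positive excess.

We measure thresholds by their expected number of nulls. With independent uniform variables $Y_i$ on $(0,1)$ to break ties, let
$$U_i=A(q_i-)+Y_i\{A(q_i)-A(q_i-)\},\qquad a_i(u)=(1-\pi_i)P(U_i\le u\mid\theta_i=0).$$
The $a_i$ are known, and $\sum_ia_i(u)=u\wedge M$, where $M=\sum_i(1-\pi_i)$. Let $N(u)=\#\{i:U_i\le u\}$, and define the *wealth* $W(u)=\alpha N(u)-u$.

A step-up rule stops at the last time the wealth is nonnegative. A step-down rule stops when the wealth first runs out, as in alpha-investing. Started at zero, it may stop far too early, so we start at an intermediate point $u_0\ge1$, like the step-up-down tests of Tamhane et al. (1998). Proceeding only when $W(u_0)$ is large creates a selection bias. We therefore make that decision gradually and hold back a reserve to pay for it.

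For $d>0$, let $x_0=4\sqrt{u_0}$ and $x_1=x_0+2d+d\sqrt{u_0}\log(1+u_0/\eta)$. The probability of proceeding and the reserve are
$$\phi(x)=\mathbb I(x\ge x_0)\min\{1,e^{(x-x_1)/(d\sqrt{u_0})}\},\qquad z(x)=\begin{cases}3\sqrt{u_0},&x<x_1+d,\\-\eta,&x\ge x_1+d.\end{cases}\tag{2}$$

**Algorithm 1** (The step-down ρ-BH procedure)

**Input:** $\{U_i,a_i\}_{i=1}^m$; constants $1\le u_0\le u_1$; $\alpha$; $\eta>0$. Put $d=\alpha$, $L=u_0^{1/3}$, $x=W(u_0)$ and $\tau(y)=u_1\wedge\inf\{u\ge u_0:W(u)<y\}$, with $\inf\emptyset=\infty$.

1. With probability $1-\phi(x)$, stop and reject nothing.
2. Draw $\zeta$ uniformly on $(-L,L)$ and set $Z=z(x)+\zeta$. Reject all $i$ with $U_i\le\tau(Z)$.
3. Let $H(u)=\sum_{i:U_i\le u_0}a_i(u)$. Set $b=0$ if $x<x_1+d$, and otherwise set
$$b=\frac{\sqrt L}4\wedge\frac\alpha{2L}\inf\big\{H(t)-H(s):u_0\le s\le t\le u_1,\ W(s)-W(t)\ge2L-L^{3/4}\big\}.$$
Also reject all $i$ with $u_1<U_i\le\sigma(b)$, where
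$$\sigma(b)=(u_1+L)\wedge\inf\{u\ge u_1:W(u)<W(u_1)-b\}.$$

**Output:** The combined rejection set.

Step 2 slightly overcharges for hypotheses that are already rejected. The quantity $b$ is an observable lower bound on the unused budget, and Step 3 spends it. This step is needed only for the exact constant in Theorem 4.

**Theorem 3.** *Under (1), for all $m$, $f_{1,i}$, $g_i$, $w_i$, $u_0$ and $u_1$, Algorithm 1 satisfies $\mathrm{Ex}\le\eta$. The same holds if it is run with any fixed lower bounds for the $\pi_i$, such as zero.*

### 2.4 Second-order optimality

In this subsection the working model is correct: $g_i=f_{1,i}$ and $w_i=\pi_i/(1-\pi_i)$, with $\pi_i<1$. Then $\ell_i=P(\theta_i=0\mid X_i)=q_i/(1+q_i)$ is a nondecreasing function $\ell(U_i)$ of $U_i$. The power curve
$$T(u)=\sum_iP(\theta_i=1,U_i\le u)$$
is concave on $[0,M]$, and $\ell=1/(1+T')$ almost everywhere.

Let $u_*=\max\{u\le M:EW(u)\ge0\}$. The oracle $\delta_i^*=\mathbb I(U_i\le u_*)$ maximizes the ETP among rules with $\mathrm{mFDR}\le\alpha$ under this one model (Sun and Cai, 2007; Cai et al., 2019). Write $\mathrm{ETP}^*=T(u_*)$. We begin with a first-order bound that needs no smoothness.

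**Proposition 1.** *Suppose $1\le u_*<M$. Let $u_0$ maximize $EW(u)$ on $[1,u_*]$, let $S=EW(u_0)>0$, and let $u_1=M$. Then Algorithm 1 satisfies*
$$\mathrm{ETP}/\mathrm{ETP}^*\ge1-C\sqrt{u_*}\log(2+u_*/\eta)/S,$$
*where $C$ depends only on $\alpha$.*

**Remark 2.** Theorem 6 of Qin et al. (2023) also needs a nondegeneracy condition, such as a large $S$, beyond its stated assumption (A8). Take $\alpha<1/2$, $\pi_i=1/2$ and $f_0$ uniform on $(0,1)$. Let $f_1=(1-\alpha)/\alpha$ on $(0,\alpha)$ and $f_1=\alpha/(1-\alpha)$ on $(\alpha,1)$. Then (A8) holds, and the rule $\mathbb I(X_i<\alpha)$ has mFDR $\alpha$. The ρ-BH procedure makes these rejections if they number at least $m/2$, and makes none otherwise. Its ETP ratio therefore tends to $1/2$.

For the second-order result, let $p_i=P(U_i\le u_*)$ and define
$$v=\sum_ip_i(1-p_i),\qquad\gamma=1-\alpha-\alpha T'(u_*),\qquad\lambda=\frac{T'(u_*)}\gamma,\qquad\kappa=\frac{\alpha^2(1-\alpha)\,v\,|T''(u_*)|}{2\gamma^3}.$$
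Let $\mathcal V_\eta$ be the class of all rules that satisfy $\mathrm{Ex}\le\eta$ under (1) for the given $\pi_i$ and $f_{0,i}$ and for every choice of alternative densities. These rules may be randomized and may be tailored to the true model.

**Theorem 4.** *Suppose that the following hold as $m\to\infty$.*

*(C2) $u_*\to\infty$, $\gamma\ge c$ and $\exp(-u_*^{1/7})\le\eta\le C$.*

*(C3) On an interval $[(1-c)u_*,(1+c)u_*]\subset(0,M)$, the derivatives $T''$ and $a_i'$ are continuous and bounded in absolute value by $C/u_*$. Moreover, whenever $u/u_*\to1$,*
$$u_*|T''(u)-T''(u_*)|+\sum_i|a_i'(u)-a_i'(u_*)|\to0.$$

*Then*
$$\sup_{\delta\in\mathcal V_\eta}\mathrm{ETP}(\delta)=\mathrm{ETP}^*+\lambda\eta-\kappa+o(1).$$
*Algorithm 1 with $u_0=u_*-u_*^{2/3}$ and $u_1=u_*+u_*^{2/3}$ belongs to $\mathcal V_\eta$ and attains this expansion.*

**Remark 3.** Taking $\eta\to0$ shows that protection against a wrong alternative costs $\kappa$ true discoveries. This is a deficiency in the spirit of Hodges and Lehmann (1970). Since $v\le u_*/\alpha$, it is bounded.

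The conditions on the model hold for $f_{0,i}=N(0,1)$ and $f_{1,i}=N(\mu_i,1)$, with arbitrary $\pi_i\in[c,1-\alpha-c]$ and $|\mu_i|\in[c,C]$. Indeed, each $\log q_i$ is then normal under the null, with parameters in a compact set. Here $\mathrm{ETP}^*\asymp m$ and $\kappa\asymp1$, so first-order optimality would leave a gap of $o(m)$ where Theorem 4 leaves $o(1)$. The conditions persist if any number of hypotheses with $\pi_i=0$ is added, so signals may be sparse.

### 2.5 The data-driven step-down procedure

When the $\pi_i$ are unknown, we replace the expected number of nulls by a count of decoys. The idea combines the reference region of Storey (2002) with the competition used by Barber and Candès (2015) and Lei and Fithian (2018).

**Algorithm 2** (The data-driven step-down ρ-BH procedure)

**Input:** $\{X_i,s_i\}_{i=1}^m$; sets $B(s)$ of null probability $\omega\in(0,1)$, such as central intervals; $\alpha$; $\eta>0$.

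1. Split the data at random into two halves. On the first, fit any weighted ρ-value function $\hat q(\cdot,s)$. Set $\hat\ell=\hat q/(1+\hat q)$ outside $B(s)$ and $\hat\ell=1$ on $B(s)$.
2. On the second half, call $i$ a *target* with score $\hat\ell(X_i,s_i)$ if $X_i\notin B(s_i)$. Otherwise draw $X_i'\sim f_{0,i}$ and call $i$ a *decoy* with score $\hat\ell(X_i',s_i)$. Discard items with score 1. A target is worth $\alpha$ and a decoy is worth $-1/\omega$.
3. Let $x$ be the total worth of the items with score at most $\alpha$. Let $Q_i$ be the null law of $\hat\ell(X_i,s_i)$. Use (2) with $u_0=1\vee\sum_iQ_i[0,\alpha]$, $d=\alpha+1/\omega$, and $\eta/2$ in place of $\eta$.
4. With probability $1-\phi(x)$, take no item. Otherwise take all items with score at most $\alpha$. Then, while the total worth taken is at least $z(x)+1/\omega$, take the next item in order of score, breaking ties by index.
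5. Exchange the two halves and repeat.

**Output:** Reject all targets taken.

**Theorem 5.** *(a) Under (1), for all $m$, $\pi_i$, $f_{1,i}$ and every learner, Algorithm 2 satisfies $\mathrm{Ex}\le\eta$.*

*(b) Let $\eta$ be fixed and $\omega\ge m^{-1/4}$, and assume the following.*

*(C4) The $(s_i,\theta_i,X_i)$ are i.i.d. from a fixed law. With $\ell_i=\ell(X_i,s_i)=P(\theta_i=0\mid X_i,s_i)$, the function $G(t)=E\{(\alpha-\ell_i)\mathbb I(\ell_i\le t)\}$ has a zero $\ell_*\in(\alpha,1)$. For some $\bar\ell\in(\ell_*,1)$, the law of $\ell_i$ has a bounded density on $[\alpha/2,\bar\ell]$ that is bounded away from zero near $\ell_*$.*

*Let $\mathrm{ETP}^*$ be the ETP of the rule $\mathbb I(\ell_i\le\ell_*)$. Let $e$ be the larger of the two values of $\sup|\hat\ell-\ell|$, and let $e_0=\sup_s\sup_{B(s)}(1-\ell)$. Then*
$$\mathrm{ETP}\ge\mathrm{ETP}^*-C\{\omega^{-2}+mE(e^2)+me_0\}.$$

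**Remark 4.** Under the zero assumption of Efron (2008), the alternatives put no mass on $B(s)$, so $e_0=0$. With $\omega$ fixed, a learner with $E(e^2)=O(1/m)$ then loses only $O(1)$ discoveries. In general $e_0\le e$, so $E(e^2)\to0$ already gives first-order optimality.

## 3 Discussions

The results quantify the robustness that motivates ρ-values. The BH threshold protects the mFDR against a wrong alternative up to an excess of order $\sqrt{ER}$. A step-down threshold makes the excess as small as desired, and in regular models it loses only the $\kappa$ discoveries that every such rule must lose.

The results have some limits. The constant in Theorem 1 is shown to be sharp when the non-null statistics may depend on the nulls; under full independence we have shown only that the rate is sharp. Theorem 4 takes the $\pi_i$ as known, as does the optimality theorem of Qin et al. (2023), and the best constant in Theorem 5 remains open. Both algorithms are randomized, and we have not studied them numerically. Finally, all statements concern the mFDR. The optimal FDR rule can differ even at first order (Heller and Rosset, 2021; Nie and Wu, 2023).

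## Appendix A. Proofs of Main Theorems and Propositions

The lemmas are stated where they are first needed and proved in Appendix B.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $N_0$ be a sum of finitely many independent counting processes on $[0,\infty]$, each with at most one point. Let $\Pi$ be a unit-rate Poisson process. For every $c>1$,*
$$E\sup_t\{N_0(t)-cEN_0(t)\}_+\le E\sup_{u\ge0}\{\Pi(u)-cu\}=\frac1{2(c-1)}.$$

(a) If any rejection is made, the threshold $\hat t$ satisfies $A(\hat t)\le\alpha R$. We treat the classes separately, as in Janson (2004). Applying Lemma 1 to the null count of each class and summing gives
$$EV\le c\alpha ER+\frac\chi{2(c-1)}.$$
Minimizing over $c>1$ gives $EV\le\alpha ER+\sqrt{2\chi\alpha ER}$.

(b) With uniform $f_{0,i}$, any null law for $q_i$ on $[1,3]$ is obtained by taking $1/(w_ig_i)$ to be its quantile function. We use $\pi_i\in\{0,1\}$. Replacing each hypothesis by $\chi$ identical copies multiplies $V$ and $R$ by $\chi$, so it suffices to treat $\chi=1$. Choose $c>1$ with $y=1/\{2(c-1)^2\}$.

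Take $n$ independent nulls with $q_i$ uniform on $(1,2)$. Their values $A(q_i)$ are uniform on $(0,n)$; let $N_0$ count these values. Let $S_n=\max_{0\le u\le n}\{N_0(u)-cu\}$, attained at $\hat u$. Add $\lceil n/\alpha\rceil$ non-nulls, of which $\lceil\hat u/\alpha\rceil$ have $q_i=1$ and the rest have $q_i=3$. Finally, add enough nulls with $q_i=3$ that $A(3)>\alpha m$.

The procedure rejects every hypothesis with $A(q_i)\le\hat u$ and none with $q_i=3$. Therefore
$$V\ge S_n+c\hat u,\qquad R=\lceil\hat u/\alpha\rceil+V\le\hat u/\alpha+1+S_n+c\alpha R.$$
Eliminating $\hat u$ gives $V\ge(1-c\alpha)(S_n+c\alpha R)-c\alpha$.

Let $n\to\infty$ and $\alpha\to0$. On compact sets $N_0$ converges in law to $\Pi$, so $\liminf ES_n\ge1/\{2(c-1)\}$ by Fatou's lemma. With $y_n=\alpha ER$, part (a) gives
$$y_n+\sqrt{2y_n}\ge EV\ge\{c-o(1)\}y_n+\frac1{2(c-1)}-o(1).$$
Thus $y_n$ is bounded. The function $t\mapsto\sqrt{2t}-(c-1)t$ has its unique maximum $1/\{2(c-1)\}$ at $y$. Hence $y_n\to y$ and $EV\to y+\sqrt{2y}$.

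(c) For even $n$, take $n$ nulls with $q_i$ uniform on $\{1,2\}$, and $k=\lceil n(1-\alpha)/(2\alpha)\rceil$ non-nulls with $q_i=1$. Add enough nulls with $q_i=2$ that $A(2)>\alpha m$. Let $B\sim\mathrm{Bin}(n,1/2)$ count the nulls with $q_i=1$. The procedure rejects $k+B$ hypotheses if $B\ge n/2$, and none otherwise. So $ER\asymp n$ and, for large $n$,
$$\mathrm{Ex}\ge(1-\alpha)E(B-n/2)_+-\alpha\ge c\sqrt n.\qquad\square$$

### A.2 Proof of Theorem 2

Condition on the split and on the training half. Let $\hat F_i$ be the null distribution functions of the fitted weighted ρ-values. If the tested half has $R'>0$ rejections at threshold $\hat t$, then, summing over that half,
$$\sum_i(1-\pi_i)\hat F_i(\hat t)\le(1+\epsilon)\alpha R'+\sum_i\{1-\pi_i-(1+\epsilon)(1-\hat\pi_i)\}_+.$$
Apply Lemma 1 conditionally and add the two halves. This gives $EV\le cy+1/(c-1)$ for all $c>1$, and we minimize over $c$. $\square$

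### A.3 Proof of Theorem 3

**Lemma 2.** *For all $x$, $u_0\{\phi(x+d)-\phi(x-d)\}-\phi(x)z(x)\le\eta$.*

Let $x^{-i}$, $\tau^{-i}$ and $\sigma^{-i}$ be the initial wealth and the two thresholds when $U_i$ is deleted and $\zeta$ is kept. Suppose $U_i=u\in(u_0,u_1]$. Then Step 2 rejects $i$ exactly when $W\ge Z$ on $[u_0,u)$, that is, when $u\le\tau^{-i}$. Similarly, for $u>u_1$, Step 3 rejects $i$ exactly when $u\le\sigma^{-i}$, because $b$ does not use points beyond $u_1$.

Note that $\sigma(b)=u_1$ unless $\phi(x)=1$. By independence, $\mathrm{Ex}=E\Gamma_2+E\Gamma_3$, where
$$\begin{aligned}\Gamma_2&=\sum_i\big[\phi(x^{-i}+\alpha)a_i(u_0)+\phi(x^{-i})\{a_i(\tau^{-i})-a_i(u_0)\}\big]-\alpha\phi(x)N(\tau(Z)),\\\Gamma_3&=\sum_i\{a_i(\sigma^{-i})-a_i(u_1)\}-\alpha\{N(\sigma(b))-N(u_1)\}.\end{aligned}\tag{3}$$
If lower bounds for the $\pi_i$ are used, the measures $da_i$ dominate the true null measures, so $\mathrm{Ex}\le E\Gamma_2+E\Gamma_3$.

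*Bound on $\Gamma_3$.* Deleting a point in $[0,u_0]$ lowers $x$ and the increments of $H$. Deleting a point in $(u_0,u_1]$ enlarges the set in the infimum defining $b$. So deletion never increases $b$, and $\sigma^{-i}\le\sigma(b)$. Since $W$ has no downward jumps, $\Gamma_3\le W(u_1)-W(\sigma(b))\le b$.

*Bound on $\Gamma_2$.* The function $\phi$ is nondecreasing and $z$ is nonincreasing. Hence $\tau^{-i}\le\tau(Z)$ for all $i$, and $\tau^{-i}\le\tau(Z+\alpha)$ if $U_i\le u_0$. Writing $D(y)=H(\tau(y))-H(\tau(y+\alpha))\ge0$, we obtain
$$\Gamma_2\le u_0\{\phi(x+\alpha)-\phi(x)\}-\phi(x)\{W(\tau(Z))+D(Z)\}.$$
Since $b=\phi(x)b$, Lemma 2 reduces the theorem to showing that, whenever $\phi(x)>0$,
$$E_\zeta\{W(\tau(Z))+D(Z)\}\ge z(x)+b.\tag{4}$$

When $\phi(x)>0$ we have $x\ge x_0\ge Z$, so $W(\tau(Z))\ge Z$. This proves (4) if $x<x_1+d$. Otherwise $Z$ is uniform on $(y_-,y_+)$, where $y_\pm=-\eta\pm L$. Let $\underline W=\inf_{[u_0,u_1]}W$, and consider two cases.

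If $\underline W\ge y_-+L^{3/4}$, then
$$E_\zeta W(\tau(Z))\ge E_\zeta\max(Z,\underline W)\ge-\eta+\sqrt L/4\ge-\eta+b.$$

If $\underline W<y_-+L^{3/4}$, let $s=\tau(y_+)$ and $t=\tau(y_-+L^{3/4})$. Then $s\le t$ and $W(s)-W(t)\ge2L-L^{3/4}$. Since $\tau$ is nonincreasing and $\alpha\le L^{3/4}$,
$$E_\zeta D(Z)=\frac1{2L}\Big(\int_{y_-}^{y_-+\alpha}-\int_{y_+}^{y_++\alpha}\Big)H(\tau(y))\,dy\ge\frac\alpha{2L}\{H(t)-H(s)\}\ge b.\tag{5}$$
So (4) holds in both cases. $\square$

### A.4 Proof of Proposition 1

Let $\xi=\sup_{u\le u_*}|W(u)-EW(u)|$ and $\xi'=\sup_{u\le u_*}|\sum_i\theta_i\mathbb I(U_i\le u)-T(u)|$. Since $EN(u_*)=u_*/\alpha$, symmetrization and Doob's inequality give $E\xi+E\xi'\le C\sqrt{u_*}$.

Put $\epsilon=(\xi+x_1+\alpha)/S$ and suppose $\epsilon<1$. Then $x\ge x_1+\alpha$, so $\phi(x)=1$ and $Z\le L\le x_1$. By concavity, $EW(u)\ge\epsilon S$ on $[u_0,u_0+(1-\epsilon)(u_*-u_0)]$. Hence $\tau(Z)\ge(1-\epsilon)u_*$. By concavity of $T$, there are at least $(1-\epsilon)T(u_*)-\xi'$ true discoveries.

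This bound is trivial if $\epsilon\ge1$. Take expectations and use $S\le\alpha T(u_*)$. $\square$

### A.5 Proof of Theorem 4

Write $r=u_*$ and $\ell_*=\ell(u_*)$. Then
$$\ell_*-\alpha=\gamma\ell_*,\qquad\lambda=\frac{1-\ell_*}{\ell_*-\alpha},\qquad1+\lambda=\frac{1-\alpha}{\gamma\ell_*}.$$
We have $1-\ell_i-\lambda(\ell_i-\alpha)=(1+\lambda)(\ell_*-\ell_i)$ and $\mathrm{Ex}(\delta^*)=0$. So every rule satisfies
$$\mathrm{ETP}=\mathrm{ETP}^*+\lambda\,\mathrm{Ex}-E\mathcal L,\qquad\mathcal L=(1+\lambda)\sum_i|\delta_i-\delta_i^*|\,|\ell_i-\ell_*|.\tag{6}$$

**Part 1: no rule in $\mathcal V_\eta$ does better.** We combine Lagrangian duality with a two-point comparison in the manner of Chapman and Robbins (1951). Along a subsequence with $\kappa\to0$, the claim follows from (6). We may therefore assume $\kappa\ge c$.

Then $v\asymp r$. By (C3), $|T''|\asymp1/r$ on an interval $|u/r-1|\le c'$ for large $m$. Since $T'\ge0$, this gives $T'(u_*)\ge c$, so $\lambda$ and $1-\ell_*$ are bounded away from zero. Also $\delta_i^*=\mathbb I(\ell_i\le\ell_*)$.

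Let $\nu$ be the sum of the laws of the $\ell_i$. Near $\ell_*$, its density at $\ell(u)$ is $1/\{\ell(u)^3|T''(u)|\}$. On shrinking neighbourhoods of $\ell_*$ this is $\{1+o(1)\}\nu_*$, where
$$\nu_*=\frac1{\ell_*^3|T''(u_*)|}\asymp r,\qquad\frac{\nu_*(\ell_*-\alpha)^2}{2(1+\lambda)}=\frac{\alpha^2v}{4\kappa}.\tag{7}$$

*A nearby alternative.* Let $h=r^{-3/4}$ and $\xi_i=\delta_i^*-p_i$. Multiply the marginal density of $X_i$ by $1-h\xi_i$. For large $m$ we have $1-h\xi_i\ge\ell_i$, so the new density is at least $(1-\pi_i)f_{0,i}$. It thus arises from (1) by changing only $f_{1,i}$. With $\Lambda_i=\prod_{j\ne i}(1-h\xi_j)$, the excess in the new model is
$$\mathrm{Ex}_h=\sum_iE\{\delta_i\Lambda_i(\ell_i-\alpha+\alpha h\xi_i)\}.$$

*Duality.* Let $\lambda_1=2\kappa/(\alpha hv)=O(r^{-1/4})$, so that eventually $\lambda_1\le\lambda$. For $\delta\in\mathcal V_\eta$,
$$\mathrm{ETP}-\lambda\eta\le\mathrm{ETP}-(\lambda-\lambda_1)\mathrm{Ex}-\lambda_1\mathrm{Ex}_h=\sum_iE\{\delta_iK_i(\Lambda_i)\},$$
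where
$$K_i(l)=(1+\lambda)(\ell_*-\ell_i)-\lambda_1(l-1)(\ell_i-\alpha)-\lambda_1\alpha hl\xi_i.$$

Let $\Lambda$ be a copy of $\prod_j(1-h\xi_j)$ that is independent of the data. It has the law of $\Lambda_i$ times an independent factor with mean one. Since $\Lambda_i$ is independent of $X_i$ and $K_i(l)_+$ is convex in $l$, Jensen's inequality gives $EK_i(\Lambda_i)_+\le EK_i(\Lambda)_+$. Moreover $\sum_iE\{\delta_i^*K_i(\Lambda)\}=\mathrm{ETP}^*-\lambda_1\alpha hv$. Thus
$$\mathrm{ETP}-\lambda\eta\le\mathrm{ETP}^*-2\kappa+EJ,\qquad J=\sum_iE\{K_i(\Lambda)_+-\delta_i^*K_i(\Lambda)\mid\Lambda\}.\tag{8}$$

*The remainder.* Put
$$y=\lambda_1(\Lambda-1),\qquad t_y=\ell_*-\frac{y(\ell_*-\alpha)}{1+\lambda+y},\qquad e_y=\frac{\alpha h(y+\lambda_1)}{1+\lambda+y}\in[0,h].$$
Then $K_i(\Lambda)=(1+\lambda+y)(t_y-\ell_i-e_y\xi_i)$. Since $|\xi_i|\le1$,
$$J\le(1+\lambda+y)\Big\{\int_{l>\ell_*}(t_y-l+e_y)_+\,d\nu(l)+\int_{l\le\ell_*}(l-t_y+e_y)_+\,d\nu(l)\Big\}.$$

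On $\{\Lambda\le2\}$ we have $|y|\le\lambda_1$ and $e_y=O(1/r)$. By (7), uniformly on this event,
$$J\le\{1+o(1)\}\frac{\alpha^2v}{4\kappa}y^2+o(1).$$
Also $Ey^2\le\lambda_1^2(e^{h^2v}-1)=\{1+o(1)\}4\kappa^2/(\alpha^2v)$. So this event contributes at most $\kappa+o(1)$ to $EJ$.

On $\{\Lambda>2\}$ we have $t_y\le\ell_*$, so $J\le C\Lambda\,\nu[0,\ell_*+h]\le Cr\Lambda$. For $j=r^{1/4}$ we have $E\Lambda^j\le e^{j^2h^2v}\le C$. This event therefore contributes at most $Cr2^{-j}=o(1)$.

By (8), $\mathrm{ETP}\le\mathrm{ETP}^*+\lambda\eta-\kappa+o(1)$ uniformly over $\mathcal V_\eta$.

**Part 2: Algorithm 1 attains the bound.** Membership in $\mathcal V_\eta$ is Theorem 3. Let $\beta=\sum_ip_ia_i'(u_*)\le1$ and $\bar H(u)=\sum_{i:U_i\le u_1}a_i(u)$.

**Lemma 3.** *There are constants $\epsilon_m\to0$ and events $\mathcal E$, determined by the $U_i$, with $P(\mathcal E^c)=O(r^{-j})$ for every $j$, on which the following hold:*

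- *$|W(u_*)|\le r^{3/5}$;*
- *$|N(t)-N(s)-(t-s)/\ell_*|\le\epsilon_m(t-s)+r^{1/4}$ for $u_0\le s\le t\le u_1+L$;*
- *$|H'-\beta|\le\epsilon_m$ and $|\bar H'-\beta|\le\epsilon_m$ on $[u_0,u_1]$.*

Since $E\{N(u_1+L)^2\}=O(r^2)$, the event $\mathcal E^c$ contributes $o(1)$ to each expectation below. On $\mathcal E$, uniformly over the same $s\le t$,
$$W(s)-W(t)=\{\gamma+o(1)\}(t-s)+O(r^{1/4}).\tag{9}$$
Hence $W(u_0)\ge cr^{2/3}$ and $W(u_1)\le-cr^{2/3}$, whereas $x_1=O(r^{9/14})$. So $\phi=1$ and $z=-\eta$, even after one point is deleted. Also $W(\tau(y))=y$ for $|y|\le2L$. Since $L\asymp r^{1/3}$, equation (9) gives $b=\alpha\beta/\gamma+o(1)$ uniformly on $\mathcal E$.

*Excess of Steps 1 and 2.* On $\mathcal E$, $\tau^{-i}=\tau(Z)$ if $U_i>u_1$, and $\tau^{-i}\ge\tau(Z+\alpha)$ otherwise. By (3) and the identity in (5) applied to $\bar H$,
$$E_\zeta\Gamma_2\ge\eta-\frac\alpha{2L}\{\bar H(\tau(y_-))-\bar H(\tau(y_++\alpha))\}=\eta-\frac{\alpha\beta}\gamma-o(1).$$

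*Loss of Steps 1 and 2.* Let $\Delta=|\tau(Z)-u_*|$. By (9), on $\mathcal E$ we have $\Delta\le\{1+o(1)\}|W(u_*)|/\gamma+O(L)$. As $W(u_*)$ has mean zero and variance $\alpha^2v$,
$$E\Delta^2\le\alpha^2v/\gamma^2+o(r).$$
On $[u_0,u_1]$, $\ell'=\ell_*^2|T''(u_*)|+o(1/r)$. Integrating the second bound of Lemma 3, the sum of $|U_i-u_*|$ over the points between $u_*$ and $\tau(Z)$ is at most $(1/\ell_*+\epsilon_m)\Delta^2/2+r^{1/4}\Delta$. Therefore
$$E\mathcal L\le\frac{(1+\lambda)\ell_*|T''(u_*)|}2\cdot\frac{\alpha^2v}{\gamma^2}+o(1)=\kappa+o(1).$$
By (6), the ETP of Steps 1 and 2 is at least
$$\mathrm{ETP}^*+\lambda\eta-\kappa-\lambda\alpha\beta/\gamma-o(1).\tag{10}$$

*Gain from Step 3.* Choose a nonrandom $b_0=\alpha\beta/\gamma+o(1)$ with $0\le b_0\le b$ on $\mathcal E$. Let $\sigma_0=\sigma(b_0)$ and $K=N(\sigma_0)-N(u_1)$. On $\mathcal E$, Step 3 makes at least $K$ rejections.

Let $P_i$ be the law of $U_i$. On $I=(u_1,u_1+L]$ it has density $a_i'/\ell\le C/r$. As in (3), $EK=\sum_iEP_i(u_1,\sigma_0^{-i}]$, and $\sigma_0^{-i}=\sigma_0$ unless $U_i\in I$. Hence
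$$EK\ge\{1/\ell_*-o(1)\}E(\sigma_0-u_1)-\sum_iP_i(I)^2.$$
The last sum is $O(L^2/r)=o(1)$. On $\mathcal E$, (9) gives $\sigma_0<u_1+L$, so $\sigma_0-u_1=b_0+\alpha K$. Solving for $EK$ yields $EK\ge b_0/(\ell_*-\alpha)-o(1)$.

Each of these rejections is a true discovery with conditional probability $1-\ell_*-o(1)$. So Step 3 adds at least $\lambda\alpha\beta/\gamma-o(1)$ to the ETP. Together with (10), this completes the proof. $\square$

### A.6 Proof of Theorem 5

(a) Work on one half. Condition on the split, the covariates, the $\theta_i$ and the training half. Let $D_0$ and $D_1$ count the null and non-null decoys taken, and let $W_{\rm end}$ be the total worth taken. Then
$$V-\alpha R=(V-D_0/\omega)-W_{\rm end}-D_1/\omega.\tag{11}$$
If Step 4 proceeds, then $W_{\rm end}\ge z(x)$, because $x\ge x_0\ge z(x)$ and no item costs more than $1/\omega$. Hence $EW_{\rm end}\ge E\{\phi(x)z(x)\}$.

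For a Borel set $J\subset[0,1)$, a null $i$ is a target with score in $J$ with probability $Q_i(J)$. It is a decoy with score in $J$ with probability $\omega Q_i(J)$. If its score exceeds $\alpha$, whether it is taken depends on that score and on the other items, but not on its type. Such scores therefore contribute zero to $E(V-D_0/\omega)$. With $x^{-i}$ the value of $x$ without item $i$, it follows that
$$0\le E(V-D_0/\omega)=\sum_{i:\theta_i=0}Q_i[0,\alpha]\,E\{\phi(x^{-i}+\alpha)-\phi(x^{-i}-1/\omega)\}\le u_0E\{\phi(x+d)-\phi(x-d)\}.\tag{12}$$
By (11) and Lemma 2, each half has excess at most $\eta/2$.

(b) Identity (6) holds with $\lambda=(1-\ell_*)/(\ell_*-\alpha)$. By (11) and (12), it suffices to bound $E(\mathcal L+\lambda W_{\rm end}+\lambda D_1/\omega)$ on one half, of size $n$. We may assume that $m$ is large and that $e_0<(1-\bar\ell)/2$, since otherwise the claim is trivial. Then
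$$ED_1/\omega\le nP\{\theta_i=1,X_i\in B(s_i)\}/\omega\le ne_0/(1-e_0).$$

Let $N^*(t)$ and $D^*(t)$ count the targets and decoys whose scores would be at most $t$ if $\ell$ replaced $\hat\ell$. For $t\le\bar\ell$,
$$E\{\alpha N^*(t)-D^*(t)/\omega\}=n\{G(t)+O(e_0)\}.$$
Let $\xi$ be the sum of the uniform deviations of $N^*$ and $D^*$ from their means. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\xi^2\le Cn$. Put $\epsilon=e+(1+\xi)/(n\omega)$.

Suppose first that $\epsilon\le c$ for a small constant $c$, and let $\alpha\le t\le(\ell_*+\bar\ell)/2$. Consider any set of items that contains all those with score below $t$ and none with score above $t$. Comparing with $N^*(t\pm2\epsilon)$ and $D^*(t\pm2\epsilon)$, and using the bounded density, its worth is $n\{G(t)+O(\epsilon)\}$.

By (C4), $G$ is nonincreasing on this range and $|G(t)|\ge c'|t-\ell_*|$. Thus $x\ge c'n(\ell_*-\alpha)/2$, while $x_1+d=O(m^{3/4}\log m)$, so $\phi(x)=1$. Step 4 then takes every item with score below $\ell_*-C\epsilon$ and none with score above $\ell_*+C\epsilon$, and it ends with $W_{\rm end}\le1/\omega$. The decisions differ from the oracle's only where $|\ell_i-\ell_*|\le C\epsilon$, which holds for at most $Cn\epsilon$ indices. Hence
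$$\mathcal L+\lambda W_{\rm end}\le C(n\epsilon^2+1/\omega).$$
This also holds when $\epsilon>c$, because the left side is always at most $Cn$. Finally, $nE\epsilon^2\le C\{nE(e^2)+\omega^{-2}\}$. $\square$

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 1

The comparison is related to the maximal inequalities of Shao (2000); we give a direct proof. Fix a bounded function $y$. For a counting function $\nu$, let $\Psi(\nu)=\sup_t\{y(t)+\nu(t)\}_+$. A single point at $s$ raises $\Psi$ from $\Psi(0)$ by
$$\psi(s)=\Big\{1+\sup_{t\ge s}y(t)-\Psi(0)\Big\}_+\in[0,1].$$
Suppose $\nu$ has $k\ge1$ points with $\psi>0$, and let $s$ be the largest of them. Then
$$\Psi(\nu)\ge k+\sup_{t\ge s}y(t)=\Psi(0)+k-1+\psi(s).$$
Hence $\Psi(\nu)\ge\Psi(0)+\int\psi\,d\nu$ for every $\nu$, with equality if $\nu$ has at most one point. So replacing a process with at most one point by a Poisson process with the same mean measure cannot decrease $E\Psi$.

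Make this replacement for each summand of $N_0$ in turn, conditionally on the others. The resulting sum has the law of $\Pi(EN_0(\cdot))$, which proves the inequality.

Finally, $\sup_u\{\Pi(u)-cu\}$ is the stationary workload of a queue with unit jobs, Poisson arrivals of rate one and service speed $c$. Its mean is $1/\{2(c-1)\}$ by the Pollaczek–Khinchine formula (Asmussen, 2003, Chapter VIII). $\square$

### B.2 Proof of Lemma 2

If $x\ge x_1+d$, the left side equals $\eta$. If $x_0+d\le x<x_1+d$, then
$$\phi(x+d)-\phi(x-d)\le2\sinh(u_0^{-1/2})\phi(x)\le3\phi(x)/\sqrt{u_0},$$
so the left side is at most zero. If $x<x_0+d$, then $z(x)\ge0$ and $u_0\phi(x+d)\le u_0/(1+u_0/\eta)\le\eta$. $\square$

### B.3 Proof of Lemma 3

The first claim follows from Bernstein's inequality, since $W(u_*)$ has mean zero and variance $O(r)$.

The increment $N(t)-N(s)$ is a sum of independent Bernoulli variables with mean $\int_s^t(1+T')=\{1/\ell_*+O(r^{-1/3})\}(t-s)$. By Bernstein's inequality, it deviates from its mean by more than $r^{-1/20}(t-s)+r^{1/4}/2$ with probability at most $2\exp(-cr^{1/5})$. A union bound over integer endpoints and the monotonicity of $N$ give the second claim.

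The sum $\sum_ia_i'(u_*)\mathbb I(U_i\le u_*)$ has mean $\beta\le1$ and independent terms in $[0,C/r]$. It is within $r^{-1/4}$ of $\beta$, except with probability at most $2\exp(-c\sqrt r)$. By the second claim, $(u_0,u_1]$ contains $O(r^{2/3})$ points. So moving the cutoff from $u_*$ to $u_0$ or $u_1$ changes the sum by $O(r^{-1/3})$. By (C3), replacing $a_i'(u_*)$ by $a_i'(u)$ changes it by $o(1)$, uniformly on $[u_0,u_1]$. $\square$
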